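\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CG}{\mathrm{CG}}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Accelerated Krylov Preconditioning\\ Is Optimal for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
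We consider convex functions whose Hessian lies between $\mu B$ and $LB$, where
the matrix $B$ is available through matrix-vector products. Doikov and Rodomanov
showed that a gradient method can match the best polynomial preconditioner of a
given degree without knowing the spectrum of $B$, and asked whether such a method
can be accelerated. We construct a deterministic method that attains, up to an
absolute constant, the complexity of the Fast Gradient Method with the best
polynomial of the best degree. It stores $O(1)$ vectors and needs neither $\mu$
nor any spectral information. We then prove a matching lower bound for every
prescribed set of eigenvalues, valid for all randomized algorithms. Thus, when
multiplicities are unrestricted, no use of the matrix beats polynomial
preconditioning by more than a constant factor. For spectra with few large
eigenvalues, a variant with memory replaces the condition number
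$\lambda_1/\lambda_n$ by $\lambda_N/\lambda_n$ using $O(N)$ oracle calls in total.
\end{abstract}

\noindent\textbf{Keywords:} convex optimization, polynomial preconditioning,
accelerated methods, Krylov subspaces, lower complexity bounds.

\section{Introduction}

\paragraph{Motivation.}
In many convex problems, such as generalized linear models, the Hessian of the
objective satisfies $\mu B\preceq\nabla^2f(x)\preceq LB$ for a fixed
\emph{curvature matrix} $B$ that is cheap to multiply by and expensive to invert.
Doikov and Rodomanov~\cite{DR} proposed to precondition first-order methods for
such problems by polynomials of $B$. If
\begin{equation}\label{eq:P}
\alpha B^{-1}\;\preceq\;p(B)\;\preceq\;\beta B^{-1},
\end{equation}
then the complexity of the Gradient Method (GM) is proportional to $\beta/\alpha$,
and that of the Fast Gradient Method (FGM) to $\sqrt{\beta/\alpha}$. Let
$\kappa_\tau$ be the smallest ratio $\beta/\alpha$ attainable with
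$\deg p\le\tau$.

The polynomial that attains $\kappa_\tau$ depends on the spectrum, which is
usually unknown. Two remedies are given in~\cite{DR}. The symmetric polynomial
preconditioners can be used in FGM, but their ratio $\beta/\alpha$ may be far
from $\kappa_\tau$. The Krylov method attains $\kappa_\tau$ automatically, but
only with the unaccelerated rates\footnote{The statement in the arXiv version
of~\cite{DR} also points to the equation number of an accelerated estimate. Its
proof gives~\eqref{eq:old}, with $R$ the radius of the initial level set.}
\begin{equation}\label{eq:old}
O\Bigl(\frac{\kappa_\tau LR^2}{k}\Bigr)
\qquad\text{and}\qquad
\Bigl(1-\frac{\mu}{4\kappa_\tau L}\Bigr)^{k}.
\end{equation}
Its acceleration is posed as an open question in \cite[Section~5]{DR}.

There are two obstacles. A Krylov step applies a different polynomial to every
gradient, so there is no fixed preconditioner to put into the analysis of FGM.
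Also, the error of the step is measured in the norm given by $B^{-1}$, which the
method cannot evaluate. In this paper, we overcome both. We also settle a more
basic question: whether polynomials are the right way to use the curvature matrix.

\paragraph{Related Work.}
For linear systems ($L=\mu$), polynomial preconditioning is
classical~\cite{JMP}. The Conjugate Gradient Method (CG) adapts to the spectrum
by itself \cite{HS,AL}, and its polynomial error bound is attained for every
spectrum~\cite{Greenbaum}.

For nonlinear problems, one can run FGM in the norm of $B$ and solve the linear
systems inexactly. The standard analysis~\cite{SLB} requires increasing inner
accuracy, which costs a logarithmic factor. A fixed relative error in the
gradient rules out the accelerated rate for a class of methods~\cite{VG}.
Gradient sliding~\cite{LO} and Chebyshev acceleration \cite{Scaman,Salim} avoid
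the logarithm, but they take spectral bounds as input and benefit only from the
extreme eigenvalues. Our basic iteration uses \emph{error feedback}, an idea from
compressed communication~\cite{Seide} that was combined with acceleration in
\cite{ADOM,GRRS}. If a sufficient Krylov degree is known in advance, the rate
\eqref{eq:fast} below can also be obtained, up to a constant, from the method
of~\cite{GRRS} with one client. We add a computable certificate and a search that
finds the degree at constant overhead, where a grid search as in~\cite{RA} would
lose a logarithm. Restarts driven by function values were used in~\cite{ALK}.

Large eigenvalues can also be removed by low-rank preconditioners
\cite{FTU,DSJ}. For quadratics, a complexity that is additive in the number of
such eigenvalues is proved in \cite{AL,Liu}. Our variant with memory uses the
augmented CG of \cite{EG,SYEG}. We bound its total cost over an adaptively chosen
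sequence of right-hand sides, without randomization or logarithmic factors.

Lower bounds that multiply two condition numbers are known in decentralized and
affinely constrained optimization \cite{Scaman,Salim}, for a worst-case matrix
with given extreme eigenvalues. Lower bounds for randomized matrix-vector
algorithms are derived from polynomial inapproximability in \cite{Chewi,DEM}.
They concern a single matrix and give no factor $\sqrt{L/\mu}$. We obtain the
product for an arbitrary set of eigenvalues by inserting persymmetric Jacobi
matrices~\cite{dBG} into Nesterov's chain~\cite{Nesterov}. Such matrices were used
to convert approximation degree into query lower bounds by Montanaro and
Shao~\cite{MS}.

\paragraph{Contributions.}
Our results are compared with those of~\cite{DR} in Table~\ref{tab}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
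\toprule
Method & Oracle calls & Spectral input & Stored vectors\\
\midrule
Krylov GM \cite{DR} & $(\tau+1)\,\kappa_\tau\,k_\epsilon^2$ & none & $O(\tau+1)$\\
FGM with the best $p$ \cite{DR} & $(\tau+1)\sqrt{\kappa_\tau}\,k_\epsilon$
  & spectrum & $O(1)$\\
\midrule
Theorem~\ref{th:main} & $\min_\tau(\tau+1)\sqrt{\kappa_\tau}\,k_\epsilon$
  & none & $O(1)$\\
Theorem~\ref{th:cut}
  & $\min_\tau\{\tau+\sqrt{\lambda_{\tau+1}/\lambda_n}\,k_\epsilon\}$
  & none & $O(1)$ per call\\
\midrule
Lower bound, Theorem~\ref{th:lower}
  & $\min_\tau(\tau+1)\sqrt{\kappa_\tau}\,k_\epsilon$ & spectrum & any\\
\bottomrule
\end{tabular}
\caption{Gradients plus products with $B$ for accuracy $\epsilon$ in the convex
case, up to absolute constants, where $k_\epsilon=\sqrt{LR^2/\epsilon}$. For
$L\ge2\mu>0$, all rows but the first also hold with
$k_\epsilon=\sqrt{L/\mu}\,\ln(\Delta_0/\epsilon)$. The lower bound allows
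arbitrary multiplicities of the eigenvalues.}
\label{tab}
\end{table}

\begin{itemize}
\item We accelerate Krylov preconditioning (Theorem~\ref{th:main}). At the cost
of $O(k)$ iterations of the Krylov GM, the rates~\eqref{eq:old} become
$O(\kappa_\tau LR^2/k^2)$ and $\exp(-\Omega(k\sqrt{\mu/(\kappa_\tau L)}))$.
The same method adapts to the best degree.
\item We prove that the resulting complexity is optimal for \emph{every} set of
eigenvalues, among all randomized algorithms (Theorem~\ref{th:lower}).
\item We show that cutting off $\tau$ top eigenvalues costs $O(\tau)$ products
\emph{once}, instead of $\tau$ products in each iteration (Theorem~\ref{th:cut}).
\item We show that Theorem~\ref{th:main} cannot be extended to composite problems
with only a Euclidean proximal operator (Proposition~\ref{pr:composite}).
\end{itemize}

\section{Notation and Assumptions}

We minimize a differentiable function $f:\R^n\to\R$ that has a minimizer
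$x^\star$, and write $f^\star=f(x^\star)$. The matrix $B=B^\top\succ0$ has
eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We put $\|x\|_B=\la Bx,x\ra^{1/2}$
and $\|g\|_*=\la B^{-1}g,g\ra^{1/2}$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as}
For some $L>0$ and $0\le\mu\le L$, and for all $x,y\in\R^n$,
\[
\tfrac{\mu}{2}\|y-x\|_B^2\;\le\;f(y)-f(x)-\la\nabla f(x),y-x\ra
\;\le\;\tfrac L2\|y-x\|_B^2 .
\]
\end{assumption}

For a starting point $x_0$, let $R=\|x_0-x^\star\|_B$ and
$\Delta_0=f(x_0)-f^\star$. An \emph{oracle call} is either a \emph{function call}
$x\mapsto(f(x),\nabla f(x))$ or a \emph{product} $x\mapsto Bx$. In generalized
linear models the two have comparable cost. Arithmetic is exact. As in the Krylov
method of~\cite{DR}, the constant $L$ is known. A power of two means one of
$1,2,4,\dots$. All proofs are in Appendix~\ref{app}.

For a finite nonempty set $S\subset(0,\infty)$, by default $S=\Spec(B)$, define
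\[
\gamma_m=\min\Bigl\{\max_{s\in S}|q(s)|\;:\;\deg q\le m,\ q(0)=1\Bigr\}.
\]
The substitution $q(s)=1-2sp(s)/(\alpha+\beta)$ in~\eqref{eq:P} shows that
$\kappa_\tau=(1+\gamma_{\tau+1})/(1-\gamma_{\tau+1})$. Our main complexity
parameter is the \emph{degree of the spectrum}:
\[
\boxed{\;d=d(S)=\min\{m\ge1:\gamma_m\le\tfrac13\}
=\min\{\tau+1:\kappa_\tau\le2\}.\;}
\]
It is monotone in $S$. An iteration of FGM with a polynomial of degree $\tau$
takes $\tau+1$ oracle calls, so the total cost is proportional to
$(\tau+1)\sqrt{\kappa_\tau}$. The number $d$ describes the best such trade-off.

\begin{lemma}\label{lm:d}
If $j\ge1$ is an integer and $j^2\ge\kappa_\tau-1$, then $d\le(\tau+1)j$. Moreover,
\[
d/\sqrt2\;\le\;\min_{\tau\ge0}\,(\tau+1)\sqrt{\kappa_\tau}\;\le\;\sqrt2\,d .
\]
\end{lemma}

\begin{example}
Let half of the eigenvalues lie in $[1,2]$ and half in $[\Lambda,\Lambda+1]$, where
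$\Lambda\ge2$. Removing fewer than $n/2$ of them leaves a condition number of at
least $\Lambda/2$. However, $s(\Lambda+2-s)\in[\Lambda+1,2\Lambda]$ on both
intervals, so $d\le2$.
\end{example}

\section{Fast Gradient Method with Residual Feedback}

A \emph{solver} is a procedure that, given $g$, returns a vector $h$ and the
product $Bh$. We call the answer \emph{accurate} if
\begin{equation}\label{eq:acc}
\|g-Bh\|_*^2\;\le\;\tfrac18\|h\|_B^2 .
\end{equation}
Our main solver is the Krylov step of~\cite{DR} with degree $m-1$:
\[
\CG_m(g)=\argmin\bigl\{\|h-B^{-1}g\|_B:\ h\in\Span\{g,Bg,\dots,B^{m-1}g\}\bigr\}.
\]
CG computes it with at most $m$ products and $O(1)$ stored vectors. Since
$h=\CG_m(g)$ is an orthogonal projection in the norm $\|\cdot\|_B$,
\begin{equation}\label{eq:cg}
\|g\|_*^2=\|h\|_B^2+\|g-Bh\|_*^2,\qquad \|g-Bh\|_*\le\gamma_m\|g\|_* .
\end{equation}
In particular, if $m\ge d$, then $\|h\|_B^2\ge\frac89\|g\|_*^2$ and the answer is
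accurate.

Algorithm~\ref{alg:fgm} is the Method of Similar
Triangles~\cite[Section~6.1.3]{Nesterov} in the norm of $B$, with one change: the
residual of each linear system is added to the next right-hand side.

\begin{algorithm}[ht]
\caption{FGM with Residual Feedback}\label{alg:fgm}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, $L$, a solver. Set $v_0=x_0$, $r_0=0$, $G_0=0$.
\FOR{$k=0,1,\dots$}
\STATE Set $a_{k+1}=\frac{k+1}{8L}$, $\theta_k=\frac2{k+2}$,
 $y_k=(1-\theta_k)x_k+\theta_kv_k$.
\STATE Apply the solver to $g_k=r_k+a_{k+1}\nabla f(y_k)$ and obtain $h_k$.
\STATE Set $r_{k+1}=g_k-Bh_k$, $v_{k+1}=v_k-h_k$, $x_{k+1}=y_k-\theta_kh_k$.
\STATE Set $G_{k+1}=G_k+\frac38\|h_k\|_B^2-\la r_k,h_k\ra$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:fgm}
For an arbitrary solver and every $k\ge1$,
\begin{equation}\label{eq:cert}
f(x_k)-f^\star\;\le\;\frac{8L}{k(k+1)}\bigl(R^2+\|r_k\|_*^2-2G_k\bigr).
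\end{equation}
If all answers of the solver are accurate, then $G_k\ge\|r_k\|_*^2$, and hence
\begin{equation}\label{eq:fast}
f(x_k)-f^\star\;\le\;\frac{8LR^2}{k(k+1)} .
\end{equation}
\end{proposition}

With the solver $\CG_d$, the number of gradients is therefore of the same order
as with the exact inverse of $B$. Since $d$ is unknown, the important part for us
is~\eqref{eq:cert}. The number $G_k$ is computed by the method, so a whole run can
be validated by estimating the single norm $\|r_k\|_*$.

\section{Accelerated Krylov Subspace Preconditioning}

\subsection{Adaptive Search}

To estimate $\|r_k\|_*$ we need another Krylov step, and it is reliable only if
its depth is at least $d$. A run with too small a degree may thus pass a check
that is also too shallow. The following search ensures that the one run we need is
checked deeply enough. It calls a \emph{trial} with parameters $(K,M)$, which
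returns a point and either accepts or rejects it. Here $K$ is a number of steps
and $M$ is the effort per step.

\begin{algorithm}[ht]
\caption{Adaptive Search}\label{alg:search}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, a trial, a budget $N$ that is a power of two.
 Set $K=1$, $\underline M=1$.
\WHILE{$K\underline M\le N$}
\STATE Run the trial $(K,M)$ from $x_0$, with $M=\max\{\underline M,\,N/K^2\}$.
\STATE If it accepts, set $K:=2K$. Otherwise, set $\underline M:=2M$.
\ENDWHILE
\STATE \textbf{Return} the point with the least value of $f$ among $x_0$ and the
 accepted points.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:search}
Algorithm~\ref{alg:search} runs at most $1+\log_2N$ trials, and over these trials
$\sum K\le2N$ and $\sum KM\le4N$. Suppose that $M_\star\le N$ is a power of two
and that every trial with $M\ge M_\star$ accepts. Then some accepting trial has
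$K=N/M_\star$ and $KM\ge M_\star$.
\end{lemma}

We use the search twice. The first use finds the degree. Fix any $\tau\ge0$.

\medskip\noindent\textbf{Krylov trial $(K,M)$.}
Make $K$ iterations of Algorithm~\ref{alg:fgm} with the solver $\CG_{(\tau+1)M}$.
Compute $w=\CG_{(\tau+1)KM}(r_K)$. Return $x_K$, and accept if and only if
$G_K\ge\|w\|_B^2$.

\medskip
We denote by $\cA_\tau(x_0,N)$ the output of the search with this trial. The second
use finds a restart period for a given method $\cA(\cdot,\cdot)$ when $\mu$ is
unknown.

\medskip\noindent\textbf{Restart trial $(K,M)$.}
Set $z_0=x_0$ and $z_{j+1}=\cA(z_j,M)$ for $0\le j<K$. Return $z=\cA(z_K,KM)$, and
accept if and only if $f(z_K)-f(z)\le4^{-K}(f(x_0)-f(z))$.

\begin{lemma}\label{lm:restart}
Let $\Gamma\ge1$, and suppose that
$f(\cA(x,M))-f^\star\le\frac14(f(x)-f^\star)$ for all $x$ and all powers of two
$M\ge\Gamma$. Then the search with the restart trial returns $\hat x$ with
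$f(\hat x)-f^\star\le4^{1-N/(2\Gamma)}\Delta_0$. The budgets passed to $\cA$ sum to
at most $8N$, and at most $3N$ other function calls are made.
\end{lemma}

\subsection{Global Rates}

We can now state the accelerated counterpart of~\eqref{eq:old}.

\begin{theorem}\label{th:main}
Let $\tau\ge0$, let $N$ be a power of two, and put
$\chi=\min\{\sqrt{\kappa_\tau},\,d\}$.
\begin{enumerate}
\item[(i)] The point $\hat x=\cA_\tau(x_0,N)$ is computed with at most $4N$
function calls and $8(\tau+1)N$ products, and
\[
f(\hat x)-f^\star\;\le\;32\,\chi^2\,\frac{LR^2}{N^2}.
\]
\item[(ii)] The search with budget $N$ and the restart trial for $\cA_\tau$ makes
at most $35N$ function calls and $64(\tau+1)N$ products. If $\mu>0$, its output
satisfies
\[
f(\hat x)-f^\star\;\le\;4\exp\Bigl(-\frac{N}{32\,\chi}\sqrt{\frac\mu L}\Bigr)\Delta_0 .
\]
\end{enumerate}
Both methods are deterministic, store $O(1)$ vectors, and take only $x_0$, $L$,
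$\tau$ and $N$ as input.
\end{theorem}

Since $\chi^2\le\kappa_\tau$, these are the rates of FGM with the best polynomial
of degree $\tau$, at the same order of cost in each of the two oracles. This
answers the question of~\cite{DR} in terms of total cost: the degree is not the
same in all iterations, and the method may prefer fewer and deeper steps. The
comparison includes the symmetric and the Chebyshev polynomials.

Since also $\chi\le d$, Lemma~\ref{lm:d} shows that the choice $\tau=0$ competes
with all degrees at once in the total number of calls. The budget need not be
fixed in advance, because running $N=1,2,4,\dots$ at most doubles the cost bounds.

\subsection{Cutting the Top Eigenvalues Once}

A polynomial of degree $\tau$ can remove the $\tau$ top eigenvalues, which gives
$\kappa_\tau\le\lambda_{\tau+1}/\lambda_n$~\cite{DR}. The price is paid in every
iteration. To avoid this, we let the solver keep a subspace $W$, together with the
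images under $B$ of a basis of $W$. Initially $W=\{0\}$, and it is never reset.

\begin{algorithm}[ht]
\caption{Solver with Memory}\label{alg:mem}
\begin{algorithmic}
\STATE \textbf{Input:} $g$, and a number $0<\sigma\le\lambda_n$ that is the same in
 all calls.
\FOR{$t=0,1,\dots$}
\STATE Set $u_t=\argmin_{u\in W}\|u-B^{-1}g\|_B$ and $\rho_t=g-Bu_t$.
\STATE If $\rho_t=0$ or $\sigma\|u_t\|_B^2\sum_{j=0}^t\|\rho_j\|^{-2}\ge8$,
 \textbf{return} $h=u_t$.
\STATE Add $\rho_t$ to $W$ and compute $B\rho_t$ (the only product in this step).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:mem}
All answers of Algorithm~\ref{alg:mem} are accurate. For every $0\le\tau<n$, its
first $k$ calls make at most $\tau+k\lceil\sqrt{8\lambda_{\tau+1}/\sigma}\,\rceil$
products in total, whatever the right-hand sides are.
\end{proposition}

The lower bound $\sigma$ on the spectrum can be dispensed with by shifting the
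matrix. We put $\lambda_N=\lambda_n$ for $N>n$.

\begin{theorem}\label{th:cut}
There is a deterministic method that takes only $x_0$, $L$ and an integer $N\ge1$
as input, makes $O(N)$ oracle calls, and returns $\hat x$ with
\[
f(\hat x)-f^\star\;\le\;\min\biggl\{
800\,\frac{\lambda_N}{\lambda_n}\,\frac{LR^2}{N^2},\;\;
4\exp\Bigl(-cN\sqrt{\frac{\lambda_n}{\lambda_N}\frac{\mu}{L}}\Bigr)\Delta_0\biggr\},
\]
where $c>0$ is an absolute constant. It stores $O(N)$ vectors.
\end{theorem}

\section{Lower Complexity Bounds}

\subsection{Optimality for Every Spectrum}

A general algorithm may combine gradients and products in any order, remember all
of them, and query random points. One could hope that it pays for the spectrum and
for the nonlinearity separately. We show that the two costs must be multiplied,
even if the algorithm knows $S$, $L$ and $\mu$.

\begin{theorem}\label{th:lower}
Let $S\subset(0,\infty)$ be finite and nonempty, $d=d(S)$, and $x_0=0$. Consider
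any randomized algorithm that makes at most $T$ oracle calls and returns $\hat x$.
In each of the cases below there are a matrix $B$ of size $n\le2(T+d)^3$ with
$\Spec(B)\subseteq S$ and a quadratic $f$ satisfying Assumption~\ref{as} for which
the stated bound holds.
\begin{enumerate}
\item[(i)] For $\mu=0$ and any $L,R>0$:
\[
\E f(\hat x)-f^\star\;\ge\;\frac{LR^2}{32\,(1+T/d)^2}.
\]
\item[(ii)] For any $L\ge2\mu>0$ and $\Delta_0>0$:
\[
\E f(\hat x)-f^\star\;\ge\;
\frac12\exp\Bigl(-16\Bigl(1+\frac Td\Bigr)\sqrt{\frac\mu L}\Bigr)\Delta_0 .
\]
\end{enumerate}
\end{theorem}

Solving these inequalities for $T$ and applying Theorem~\ref{th:main} with
$\tau=0$, we obtain the complexity of the problem class.

\begin{corollary}
For problems with $\Spec(B)\subseteq S$, the optimal number of oracle calls needed
to reach expected accuracy $\epsilon$ is
\[
\Theta\Bigl(d(S)\sqrt{\frac{LR^2}{\epsilon}}\Bigr)\quad(\mu=0),
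\qquad
\Theta\Bigl(d(S)\sqrt{\frac L\mu}\,\ln\frac{\Delta_0}{\epsilon}\Bigr)\quad(L\ge2\mu>0),
\]
provided that $\epsilon/(LR^2)$, respectively $\epsilon/\Delta_0$, is below an
absolute constant. The hidden constants are absolute.
\end{corollary}

\subsection{Composite Problems}

Fixed preconditioners are applied in~\cite{DR} to composite objectives
$F=f+\psi$, assuming that the proximal step can be computed in the preconditioned
norm. With only the Euclidean proximal operator, the full condition number returns,
even when $d\le2$.

\begin{proposition}\label{pr:composite}
Let $\Lambda>1$ and $L\ge2\mu>0$. Consider any randomized algorithm that makes at
most $T$ calls to the oracles and to the Euclidean proximal operator of $\psi$.
There are $B$ with $\Spec(B)=\{1,\Lambda\}$, a quadratic $f$ satisfying
Assumption~\ref{as}, and the indicator $\psi$ of a subspace, such that
\[
\E F(\hat x)-F^\star\;\ge\;
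\frac12\exp\Bigl(-8(T+2)\sqrt{\frac{\mu}{\Lambda L}}\Bigr)\bigl(F(0)-F^\star\bigr)>0 .
\]
\end{proposition}

\subsection{Discussion}

The hard instances in Theorem~\ref{th:lower} have eigenvalues of multiplicity
greater than $T$, so there is no conflict with Theorem~\ref{th:cut}. Running both
of our methods gives the rate $O(\min\{d^2,\lambda_N/\lambda_n\}\,LR^2/N^2)$ with
$O(N)$ calls. We do not know whether this minimum can be replaced by
$d(\{\lambda_N,\dots,\lambda_n\})^2$, nor the exact complexity when the
multiplicities are prescribed as well. Our results count oracle calls in exact
arithmetic. We have not optimized the constants or tested the methods numerically.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lm:d}}

Let $\gamma=\gamma_{\tau+1}$ be attained by $q$. If $\gamma=0$, then $d\le\tau+1$.
Otherwise $1/\gamma=1+2/(\kappa_\tau-1)$. Let $T_j$ be the Chebyshev polynomial of
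the first kind. It is convex on $[1,\infty)$, with $T_j(1)=1$ and $T_j'(1)=j^2$, so
\[
T_j(1/\gamma)\ge1+\frac{2j^2}{\kappa_\tau-1}\ge3 .
\]
The polynomial $T_j(q/\gamma)/T_j(1/\gamma)$ has degree at most $(\tau+1)j$, equals
$1$ at zero, and is bounded by $1/3$ in absolute value on $S$. This proves the first
claim. Taking $j=1+\lfloor\sqrt{\kappa_\tau-1}\rfloor\le\sqrt{2\kappa_\tau}$ gives the
left inequality, and taking $\tau=d-1$ gives the right one. \qed

\subsection{Proof of Proposition~\ref{pr:fgm}}

Let $A_k=\sum_{i=1}^ka_i=k(k+1)/(16L)$. Then $\theta_k=a_{k+1}/A_{k+1}$ and
$LA_{k+1}\theta_k^2\le1/4$. Consider the estimate functions
\[
\Psi_k(x)=\tfrac12\|x-x_0\|_B^2
+\sum_{i=0}^{k-1}a_{i+1}\bigl[f(y_i)+\la\nabla f(y_i),x-y_i\ra\bigr].
\]
By induction, $\nabla\Psi_k(v_k)=r_k$ and $\nabla\Psi_{k+1}(v_k)=g_k$. We claim that
\begin{equation}\label{eq:inv}
\Psi_k(v_k)\ge A_kf(x_k)+G_k .
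\end{equation}
This is trivial for $k=0$. Suppose it holds for $k$. Convexity and the identity
$A_{k+1}y_k=A_kx_k+a_{k+1}v_k$ give $\Psi_{k+1}(v_k)\ge A_{k+1}f(y_k)+G_k$. Expanding
the quadratic $\Psi_{k+1}$ at $v_k$, and applying Assumption~\ref{as} at $y_k$, we get
\begin{align*}
\Psi_{k+1}(v_{k+1})&\ge A_{k+1}f(y_k)+G_k-\la g_k,h_k\ra+\tfrac12\|h_k\|_B^2,\\
A_{k+1}f(x_{k+1})&\le A_{k+1}f(y_k)-\la g_k-r_k,h_k\ra+\tfrac18\|h_k\|_B^2 .
\end{align*}
Subtracting proves~\eqref{eq:inv} for $k+1$. On the other hand,
\[
\Psi_k(v_k)=\min\Psi_k+\tfrac12\|r_k\|_*^2
\le A_kf^\star+\tfrac12R^2+\tfrac12\|r_k\|_*^2,
\]
which together with~\eqref{eq:inv} is~\eqref{eq:cert}.

Now let the answers be accurate. We have $G_0=\|r_0\|_*^2=0$ and
$\la r_k,h_k\ra\le\|r_k\|_*^2+\frac14\|h_k\|_B^2$. Hence $G_k\ge\|r_k\|_*^2$ implies
$G_{k+1}\ge\frac18\|h_k\|_B^2\ge\|r_{k+1}\|_*^2$. \qed

\subsection{Proof of Lemma~\ref{lm:search}}

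The product $K\underline M$ starts at $1$, at least doubles after each trial, and is
at most $N$ when a trial is run. This bounds the number of trials and gives
$\sum K\le\sum K\underline M\le2N$. A trial with $M>\underline M$ has $KM=N/K$. There
is at most one such trial for each $K$, since a rejection makes
$\underline M>N/K^2$. Therefore $\sum KM\le2N+2N$.

All values of $M$ are powers of two, so a rejecting trial has $2M\le M_\star$. Hence
$\underline M\le M_\star$ throughout, and the loop ends with $K>N/M_\star$. Since $K$
changes only by doubling after an acceptance, some trial with $K=N/M_\star$ accepted.
For this trial, $KM\ge N/K=M_\star$. \qed

\subsection{Proof of Lemma~\ref{lm:restart}}

A trial passes a total budget of $2KM$ to $\cA$ and uses two function values besides
$f(x_0)$. The cost bounds follow from Lemma~\ref{lm:search} and $3+2\log_2N\le3N$.

Let $M_\star\in[\Gamma,2\Gamma)$ be a power of two. If $N<M_\star$, the claim follows
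from $f(\hat x)\le f(x_0)$. Let $N\ge M_\star$, and write $\Delta_K=f(z_K)-f^\star$
and $\Delta=f(z)-f^\star\ge0$. If $M\ge M_\star$, then $\Delta_K\le4^{-K}\Delta_0$, so
$\Delta_K-\Delta\le4^{-K}(\Delta_0-\Delta)$ and the trial accepts. By
Lemma~\ref{lm:search}, some accepting trial has $K=N/M_\star$ and $KM\ge M_\star$.
For this trial $\Delta\le\Delta_K/4$, and therefore
\[
3\Delta\le\Delta_K-\Delta\le4^{-K}\Delta_0\le4^{-N/(2\Gamma)}\Delta_0 .
\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:main}}

(i) A Krylov trial uses $K$ gradients and at most $2(\tau+1)KM$ products. Choosing the
best point takes at most $2+\log_2N\le2N$ function values. The cost bounds follow from
Lemma~\ref{lm:search}.

Let $M_\star$ be the least power of two with $(\tau+1)M_\star\ge d$. Every power of two
$j\ge\chi$ satisfies $(\tau+1)j\ge d$: this is trivial if $j\ge d$, and follows from
Lemma~\ref{lm:d} if $j\ge\sqrt{\kappa_\tau}$. Hence $M_\star\le2\chi$. If $N<M_\star$,
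the claim follows from $\Delta_0\le LR^2/2$.

Let $N\ge M_\star$. If $M\ge M_\star$, all answers of the solver are accurate. By
Proposition~\ref{pr:fgm} and~\eqref{eq:cg}, $G_K\ge\|r_K\|_*^2\ge\|w\|_B^2$, so the
trial accepts. Lemma~\ref{lm:search} then provides an accepting trial with
$K=N/M_\star$ and $(\tau+1)KM\ge d$. The steps of this trial need not be accurate, but
its check has depth at least $d$. Thus $G_K\ge\|w\|_B^2\ge\frac89\|r_K\|_*^2$,
and~\eqref{eq:cert} gives
\[
f(\hat x)-f^\star\le\frac{8LR^2}{K^2}=\frac{8M_\star^2LR^2}{N^2}
\le\frac{32\chi^2LR^2}{N^2}.
\]

(ii) We have $\|x-x^\star\|_B^2\le\frac2\mu(f(x)-f^\star)$ for all $x$. By part~(i),
$\cA_\tau$ satisfies the hypothesis of Lemma~\ref{lm:restart} with
$\Gamma=16\chi\sqrt{L/\mu}$. That lemma gives both the rate and the cost. \qed

\subsection{Proof of Proposition~\ref{pr:mem}}

The residual $\rho_t$ is orthogonal to the current $W$. Hence all vectors ever added
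to $W$ are nonzero and pairwise orthogonal, and every call terminates.

\emph{Accuracy.} Suppose a call stops with $\rho_t\ne0$. Put $l_j=\|\rho_j\|^{-2}$ and
$\bar\rho=\sum_{j\le t}l_j\rho_j/\sum_{j\le t}l_j$. This is the residual of a convex
combination of $u_0,\dots,u_t\in W$. By orthogonality,
$\|\bar\rho\|^2=1/\sum_{j\le t}l_j$. By the optimality of $u_t$ and the stopping rule,
\[
\|\rho_t\|_*^2\le\|\bar\rho\|_*^2\le\|\bar\rho\|^2/\sigma\le\tfrac18\|u_t\|_B^2 .
\]

\emph{One call.} Let $D=\lceil\sqrt{8\lambda_{\tau+1}/\sigma}\,\rceil$. Consider a call
that makes $m>D$ products, adding $\rho_0,\dots,\rho_{m-1}$. We construct a subspace
$Z$ of dimension at least $m-D$ such that
\begin{equation}\label{eq:Z}
\lambda_{\tau+1}\|z\|_*^2<\|z\|^2\qquad\text{for all }z\in Z\setminus\{0\}.
\end{equation}
The argument is a discrete form of Krein's eigenvalue estimate for a string.

For $0\le j\le m-2$, let $\pi_j=u_{j+1}-u_j$ and $w_j=\|\pi_j\|_B^2$. The vector
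$B\pi_j=\rho_j-\rho_{j+1}$ is nonzero and orthogonal to $W$ as it was before $\rho_j$
was added. So $\pi_j$ is $B$-orthogonal to $u_0$ and to all earlier increments, from
this call or previous ones. Put $\bar w=\sum_{j\le m-2}w_j\le\|u_{m-1}\|_B^2$ and
$\bar l=\sum_{j\le m-2}l_j$. The call did not stop at $t=m-1$, hence
$\bar w\bar l<8/\sigma$.

Give the index $j$ the weight $w_j/\bar w+l_j/\bar l$. The weights sum to $2$. Scan
$j=0,\dots,m-2$, and mark $j$ whenever the weight accumulated after the previous mark,
including that of $j$, exceeds $2/D$. There are at most $D-1$ marks. Each maximal run
$I$ of unmarked indices has weight at most $2/D$, so the inequality of arithmetic and
geometric means gives
\[
\Bigl(\sum_{j\in I}w_j\Bigr)\Bigl(\sum_{j\in I}l_j\Bigr)\le\frac{\bar w\bar l}{D^2}
<\frac1{\lambda_{\tau+1}} .
\]
Let $Z$ consist of the vectors $z=\sum_{j\le m-2}c_jB\pi_j$ with $c_j=0$ at the marked
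indices. Then $\dim Z\ge m-D$. With $c_{-1}=c_{m-1}=0$, we have
$z=\sum_{j\le m-1}(c_j-c_{j-1})\rho_j$, and so
\[
\|z\|_*^2=\sum_{j=0}^{m-2}w_jc_j^2,\qquad
\|z\|^2=\sum_{j=0}^{m-1}\frac{(c_j-c_{j-1})^2}{l_j}.
\]
The coefficient just before a run $I$ is zero. By the Cauchy--Schwarz inequality,
$c_j^2\le(\sum_{i\in I}l_i)\sum_{i\in I}(c_i-c_{i-1})^2/l_i$ for $j\in I$. Multiplying
by $w_j$ and summing over all runs proves~\eqref{eq:Z}.

\emph{All calls.} The subspaces $Z$ of different calls are orthogonal in the Euclidean
inner product, since they lie in the spans of different added residuals. They are also
orthogonal in the inner product given by $B^{-1}$, since the increments are
$B$-orthogonal. Hence~\eqref{eq:Z} holds on their direct sum. The opposite inequality
holds on the $(n-\tau)$-dimensional span of the eigenvectors for
$\lambda_{\tau+1},\dots,\lambda_n$. So the direct sum has dimension at most $\tau$,
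which gives $\sum_{\text{calls}}\max\{m-D,0\}\le\tau$. \qed

\subsection{Proof of Theorem~\ref{th:cut}}

Let $\bar N=\min\{N,n\}$. With $\bar N$ products, form the leading
$\bar N\times\bar N$ submatrix of $B$, and let $\sigma$ be its smallest eigenvalue. By
Cauchy interlacing, $\lambda_n\le\sigma\le\lambda_N$. The matrix $C=B+\sigma I$
satisfies
\[
C\succeq\sigma I,\qquad B\preceq C\preceq\frac{2\sigma}{\lambda_n}B,\qquad
\lambda_{\bar N}(C)\le2\lambda_N .
\]
Thus Assumption~\ref{as} holds for $C$ with the constants $L$ and $0$. We run
Algorithms~\ref{alg:fgm} and~\ref{alg:mem} with $C$ in place of $B$. By
Proposition~\ref{pr:mem} with $\tau=\bar N-1$, the first $k$ calls of the solver make
at most $N+kD$ products, where
\[
D=\bigl\lceil4\sqrt{\lambda_N/\sigma}\,\bigr\rceil\le5\sqrt{\lambda_N/\sigma}.
\]
We run the two processes below and return the better result. Each is interrupted when
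it is about to exceed $N$ iterations of Algorithm~\ref{alg:fgm} or $2N$ products. So
each makes $O(N)$ oracle calls and completes at least $\lfloor N/D\rfloor$ iterations.
The method does not need to know $D$.

The first process is a single run from $x_0$. If it completes $k$ iterations, then
$k+1>N/D$. By~\eqref{eq:fast}, or by Assumption~\ref{as} if $k=0$,
\[
f(x_k)-f^\star\le\frac{16L\|x_0-x^\star\|_C^2}{(k+1)^2}
\le16\cdot\frac{2\sigma}{\lambda_n}\cdot\frac{25\lambda_N}{\sigma}\cdot\frac{LR^2}{N^2}
=800\,\frac{\lambda_N}{\lambda_n}\frac{LR^2}{N^2}.
\]

For the second process, let $\cA(x,M)$ be the result of $M$ iterations from $x$. Run
the search with the restart trial for $\cA$, with budgets $N'=1,2,4,\dots$ and one
common subspace $W$. Return the best of $x_0$ and the completed outputs. For $\mu=0$
there is nothing to prove. For $\mu>0$, by~\eqref{eq:fast} and whatever the state of
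$W$,
\[
f(\cA(x,M))-f^\star\le\frac{32\,\sigma L}{\lambda_n\mu M^2}\,(f(x)-f^\star).
\]
So Lemma~\ref{lm:restart} applies with $\Gamma=12\sqrt{\sigma L/(\lambda_n\mu)}$. The
searches with budgets up to $N'$ take at most $16N'$ iterations together. If $N\ge16D$,
a search with $N'>N/(32D)$ is therefore completed, and the error is at most
$4^{1-N/(64D\Gamma)}\Delta_0$. If $N<16D$, the point $x_0$ satisfies this bound. Finally,
$64D\Gamma\le3840\sqrt{\lambda_NL/(\lambda_n\mu)}$. \qed

\subsection{Auxiliary Lemmas for the Lower Bounds}

The first lemma turns the absence of a good polynomial into a tridiagonal block whose
two ends are strongly coupled. Below, the expression $\infty\cdot t^2$ equals $0$ for
$t=0$ and $+\infty$ otherwise.

\begin{lemma}\label{lm:block}
Let $d=d(S)$. There are a symmetric tridiagonal $J\in\R^{d\times d}$ with
$\Spec(J)\subseteq S$ and numbers $\eta>0$, $w\in[\frac12,\infty]$ such that the form
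$E(x)=\la Jx,x\ra-(\eta x_1)^2-(\eta x_d)^2$ satisfies, for all $p,q\in\R$,
\begin{equation}\label{eq:E}
\min\{E(x):\ \eta x_1=p,\ \eta x_d=q\}=w(p-q)^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $d=1$, take $J=(s)$ with $s\in S$, $\eta=\sqrt{s/2}$, and $w=\infty$.

Let $d\ge2$. Then $\gamma_{d-1}>1/3$, and in particular $|S|\ge d$. The polynomials
$\phi$ of degree at most $d-1$ with $\phi(0)=1$ form an affine space of dimension
$d-1$. Its convex subsets $\{|\phi(s)|\le1/3\}$, $s\in S$, have empty intersection. By
Helly's theorem, this is already so for some $d$ distinct points $s_1,\dots,s_d\in S$.

Let $\phi_i$ be the Lagrange basis polynomials for these points, and put
$\gamma=1/\sum_i|\phi_i(0)|$. The polynomial
$\gamma\sum_i\operatorname{sign}(\phi_i(0))\phi_i$ equals $1$ at zero and $\pm\gamma$
at each $s_i$. Hence $\gamma>1/3$. Let $b_i=\prod_{j\ne i}(s_i-s_j)^{-1}$. The numbers
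$\phi_i(0)$ are proportional to $b_i/s_i$ and sum to $1$. Also, $\sum_ib_is_i^j$ is the
coefficient of $s^{d-1}$ in the interpolant of $s^j$. Therefore
\begin{equation}\label{eq:b}
\gamma=\frac{|\sum_ib_i/s_i|}{\sum_i|b_i|/s_i},\qquad
\sum_ib_is_i^j=0\quad(0\le j\le d-2).
\end{equation}
Let $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. Define unit vectors $u$ and $u'$ by
$u_i=(|b_i|/\sum_j|b_j|)^{1/2}$ and $u'_i=\operatorname{sign}(b_i)u_i$. The vectors
$u,\Sigma u,\dots,\Sigma^{d-1}u$ are linearly independent. Orthonormalizing them gives a
basis in which $\Sigma$ has a tridiagonal matrix $J$. The first basis vector is $u$.
By~\eqref{eq:b}, $u'$ is orthogonal to the first $d-1$ basis vectors, so the last one is
$\pm u'$. For a suitable choice of its sign, the submatrix of $J^{-1}$ on the indices
$\{1,d\}$ is
\[
\nu\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\qquad \nu=\la\Sigma^{-1}u,u\ra .
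\]
It is positive definite, so $\gamma<1$. The minimum of $\la Jx,x\ra$ for fixed $x_1$ and
$x_d$ is the quadratic form of its inverse, namely
\[
\frac1{\nu(1+\gamma)}\Bigl[x_1^2+x_d^2+\frac{\gamma}{1-\gamma}(x_1-x_d)^2\Bigr].
\]
Take $\eta^{-2}=\nu(1+\gamma)$ and $w=\gamma/(1-\gamma)>1/2$.
\end{proof}

The second lemma estimates the decay of a solution along a weighted path.

\begin{lemma}\label{lm:path}
Let $\mu,\vartheta>0$, and let $c_j=c_{m-j}\in[\mu/\vartheta^2,\infty]$ for $1\le j<m$.
Define
\[
\varphi(z)=\frac\mu2\sum_{j=1}^mz_j^2+\frac12\sum_{j=1}^{m-1}c_j(z_j-z_{j+1})^2-z_1 .
\]
If $z_m=0$, then
$\varphi(z)-\min\varphi\ge e^{-4m\vartheta}(\varphi(0)-\min\varphi)>0$.
\end{lemma}

\begin{proof}
On the subspace where $\varphi$ is finite, write $\varphi(z)=\frac12[z,z]-z_1$ for an
inner product $[\cdot,\cdot]$. The minimizer $y$ satisfies $[y,z]=z_1$ for all $z$ in
this subspace. By symmetry, the reversed vector $\bar y$ satisfies $[\bar y,z]=z_m$.
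Thus $[y,y]=[\bar y,\bar y]=y_1>0$ and $\varphi(0)-\varphi(y)=y_1/2$. If $z_m=0$, then
\[
y_m^2=[\bar y,y-z]^2\le2y_1\bigl(\varphi(z)-\varphi(y)\bigr).
\]
It remains to show that $y_1\le e^{2m\vartheta}y_m$.

Let $Y_j=\sum_{i>j}y_i$. If $c_j<\infty$, testing $y$ against the indicator vector of
$\{j+1,\dots,m\}$ gives $y_j-y_{j+1}=\mu Y_j/c_j$. This also holds if $c_j=\infty$. By
backward induction, all $y_j$ have the sign of $y_m$, so they are positive. Since
$Y_j=y_{j+1}+Y_{j+1}$,
\[
y_j+\vartheta Y_j\le y_{j+1}+(\vartheta+\vartheta^2)Y_j
\le(1+\vartheta+\vartheta^2)(y_{j+1}+\vartheta Y_{j+1}).
\]
Now use $Y_m=0$ and $1+\vartheta+\vartheta^2\le e^{2\vartheta}$.
\end{proof}

The third lemma passes from tridiagonal problems to arbitrary randomized algorithms. As
in \cite{Chewi,DEM}, we use high multiplicities and a random rotation.

Let $B_0\succ0$, $H_0\succ0$ and $\Pi_0$ be symmetric tridiagonal matrices of size
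$n_0$, where $\Pi_0$ is the orthogonal projector onto a subspace $V$. Let
$f_0(x)=\frac12\la H_0x,x\ra-\la b,x\ra$ with $b\in\Span\{e_1\}$, let $\bar x$ minimize
$f_0$ on $V$, and put
\[
\delta=\min\{f_0(x)-f_0(\bar x):\ x\in V,\ x_{n_0}=0\}.
\]
On the space $\R^{n_0\times2n_0^2}$ with the Frobenius inner product, consider the
operators $X\mapsto B_0X$ and $X\mapsto\Pi_0X$ and the function
$\frac12\la H_0X,X\ra-\la b,Xe_1\ra$. A linear isometry $U$ of this space onto $\R^n$,
$n=2n_0^3$, turns them into a matrix $B$, a projector $\Pi$ and a function $f$. Let
$F=f$ on the range of $\Pi$ and $F=+\infty$ elsewhere. Its minimizer is
$U(\bar xe_1^\top)$. For the starting point zero, this construction preserves the set of
eigenvalues, the constants in Assumption~\ref{as}, the distance $R$, and the initial
error.

\begin{lemma}\label{lm:lift}
Suppose a randomized algorithm makes at most $T<n_0$ queries $z$, each answered by
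$(f(z),\nabla f(z),Bz,\Pi z)$, and returns $\hat x$. Then
$\E F(\hat x)-F^\star\ge\delta/2$ for some $U$.
\end{lemma}

\begin{proof}
By averaging, it suffices to prove the bound for a deterministic algorithm with exactly
$T$ queries and a uniformly random $U$. We reveal $U$ gradually. At any moment it is
known on a subspace $\cY$, initially $\{0\}$. Conditionally on what has been revealed,
its restriction to $\cY^\perp$ is a uniformly random isometry onto $(U\cY)^\perp$. By
invariance of the Haar measure, this remains true when we reveal the image or the
preimage of a vector determined by the past.

Let $\Xi_1,\dots,\Xi_{T+1}$ be independent standard Gaussian matrices of size
$n_0\times2n_0^2$. Let $z_t$ be the $t$th query, and $z_{T+1}=\hat x$. If $z_t$ has a
nonzero component orthogonal to $U\cY$, the preimage of this component has a uniformly
random direction in $\cY^\perp$. We take it to be the direction of the projection of
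$\Xi_t$ onto $\cY^\perp$, and add it to $\cY$. This gives the correct distribution,
because $\Xi_t$ has not been used before. Now $X_t=U^{-1}z_t\in\cY$ is known, and so is
$f(z_t)$. For $t\le T$, we complete the answer by revealing the images of $B_0X_t$,
$\Pi_0X_t$ and $H_0X_t-be_1^\top$, using independent randomness, and we add these three
matrices to $\cY$.

Let $\mathcal R$ be the span of all rows of $\Xi_1,\dots,\Xi_{T+1}$, and let
\[
\cY_t=\bigl\{xe_1^\top+Z:\ x\in\Span\{e_1,\dots,e_t\},\
\text{all rows of $Z$ lie in }\mathcal R\bigr\}.
\]
Every $\Xi_i$ lies in $\cY_0$, we have $be_1^\top\in\cY_1$, and left multiplication by a
tridiagonal matrix maps $\cY_{t-1}$ into $\cY_t$. By induction, $\cY\subseteq\cY_t$
after $t$ queries. Hence $X_{T+1}=xe_1^\top+Z\in\cY_T$, where $x_{n_0}=0$.

Let $\xi$ be the projection of $e_1$ onto $\mathcal R^\perp$. The distribution of
$\mathcal R$ is rotation invariant and $\dim\mathcal R\le n_0(T+1)\le n_0^2$. So
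$\xi\ne0$ almost surely and $\E\|\xi\|^2\ge1/2$. We have $Z\xi=0$ and
$e_1^\top\xi=\|\xi\|^2$. If $F(\hat x)$ is finite, then $x=X_{T+1}\xi/\|\xi\|^2\in V$, and
\begin{align*}
F(\hat x)-F^\star
&=\tfrac12\bigl\|H_0^{1/2}(X_{T+1}-\bar xe_1^\top)\bigr\|_{\mathrm F}^2
\ge\frac{\bigl\|H_0^{1/2}(X_{T+1}-\bar xe_1^\top)\xi\bigr\|^2}{2\|\xi\|^2}\\
&=\|\xi\|^2\bigl(f_0(x)-f_0(\bar x)\bigr)\ge\|\xi\|^2\delta .
\end{align*}
It remains to take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $\ell=\lfloor T/d\rfloor+1$ and $n_0=\ell d$, so that $T<n_0\le T+d$. Let $B_0$ be
block diagonal, with $\ell$ copies of the matrix $J$ from Lemma~\ref{lm:block}. For
$x=(x^1,\dots,x^\ell)$ with $x^i\in\R^d$, put $p_i=\eta x^i_1$ and $q_i=\eta x^i_d$.
Define the positive semidefinite forms
\[
\mathcal M(x)=\sum_{i=1}^\ell(p_i^2+q_i^2),\qquad
\mathcal E(x)=\sum_{i=1}^\ell E(x^i),\qquad
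\mathcal C(x)=\frac12\sum_{i=1}^{\ell-1}(q_i-p_{i+1})^2 .
\]
Their matrices are tridiagonal, and
\begin{equation}\label{eq:forms}
\la B_0x,x\ra=\mathcal M(x)+\mathcal E(x),\qquad
\mathcal C(x)+\tfrac12p_1^2\le\mathcal M(x).
\end{equation}
We apply Lemma~\ref{lm:lift} with $\Pi_0=I$. Scaling the linear term of $f_0$ multiplies
$\delta$, $R^2$ and $\Delta_0$ by the same factor, so it is enough to treat one value of
$R$ or $\Delta_0$.

(i) Up to an additive constant, let
\[
f_0(x)=\tfrac L2\bigl[\mathcal E(x)+\mathcal C(x)+\tfrac12(1-p_1)^2\bigr].
\]
By~\eqref{eq:forms}, $H_0\preceq LB_0$. If $\la H_0x,x\ra=0$, then $\mathcal E(x)=0$, and
all $p_i,q_i$ vanish by~\eqref{eq:E}. Thus $x=0$, which shows that $H_0\succ0$. The
minimum value is zero, attained when all $p_i=q_i=1$ and $\mathcal E=0$. Hence
$R^2=2\ell$.

If $x_{n_0}=0$, then $q_\ell=0$. The $2\ell$ consecutive differences of the sequence
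$1,p_1,q_1,\dots,p_\ell,q_\ell$ then sum to $1$. By~\eqref{eq:E}, $f_0(x)$ is at least
$L/4$ times the sum of their squares. Therefore
\[
\delta\ge\frac L{8\ell}=\frac{LR^2}{16\ell^2}.
\]
Since $\ell\le1+T/d$, Lemma~\ref{lm:lift} gives the claim.

(ii) Let
\[
f_0(x)=\tfrac12\bigl[\mu\mathcal M(x)+L\mathcal E(x)+(L-\mu)\mathcal C(x)\bigr]-p_1 .
\]
By~\eqref{eq:forms}, $\mu B_0\preceq H_0\preceq LB_0$. By~\eqref{eq:E}, minimizing $f_0$
for fixed $z=(p_1,q_1,\dots,p_\ell,q_\ell)$ gives the function $\varphi$ of
Lemma~\ref{lm:path} with $m=2\ell$. Its weights are $c_j=Lw$ for odd $j$ and
$c_j=(L-\mu)/2$ for even $j$. They are at least $L/4$, so we can take
$\vartheta=2\sqrt{\mu/L}$. Hence $\delta\ge\exp(-16\ell\sqrt{\mu/L})\Delta_0$, and
Lemma~\ref{lm:lift} gives the claim. \qed

\subsection{Proof of Proposition~\ref{pr:composite}}

We split the edges of a path between $f$ and $\psi$, as in lower bounds for distributed
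optimization~\cite{Scaman}. Let $\ell=\lfloor T/2\rfloor+1$, $n_0=2\ell>T$, and
$x=(p_1,q_1,\dots,p_\ell,q_\ell)$. Take $b=e_1$ and
\[
\la B_0x,x\ra=\|x\|^2+\frac{\Lambda-1}2\sum_{i=1}^\ell(p_i-q_i)^2,\qquad
\la H_0x,x\ra=\mu\|x\|^2+\frac{\Lambda L-\mu}2\sum_{i=1}^\ell(p_i-q_i)^2 .
\]
The $2\times2$ blocks of these matrices have common eigenvectors, with eigenvalues
$(1,\Lambda)$ and $(\mu,\Lambda L)$ respectively. Hence
$\mu B_0\preceq H_0\preceq LB_0$.

Let $V=\{x:q_i=p_{i+1}\text{ for }i<\ell\}$. Its projector averages disjoint pairs of
neighboring coordinates, so it is tridiagonal. The sum of $f_0$ and the indicator of $V$
is the function $\varphi$ of Lemma~\ref{lm:path} with $m=2\ell$,
$c_j=(\Lambda L-\mu)/2\ge\Lambda L/4$ for odd $j$, and $c_j=\infty$ for even $j$. We can
take $\vartheta=2\sqrt{\mu/(\Lambda L)}$, and then
$4m\vartheta\le8(T+2)\sqrt{\mu/(\Lambda L)}$. Finally, apply Lemma~\ref{lm:lift} with
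$\psi$ the indicator of the range of $\Pi$, whose Euclidean proximal operator is $\Pi$.
\qed

\end{document}
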